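# Equivalence of Finite-time, but not Fixed-time, Stabilizability to Asymptotic Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a controllable nonlinear system that can be stabilized asymptotically by continuous time-invariant feedback can also be stabilized in finite or fixed time by such feedback. For finite time the answer is yes for every small-time locally controllable $C^1$ system. One additional controller state suffices, the domain of attraction is preserved, and the additional state cannot always be avoided. For fixed time the answer is no. We find a topological obstruction that limits every continuous time-invariant controller, of any dimension, to polynomial worst-case decay on a controllable polynomial system with three states. Finally, if the linearization is stabilizable, we show that finite-time stability with a continuous settling time is achievable exactly when the origin is continuously reachable in small time.

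## I. Introduction

Finite-time stability (FTS) [1] and fixed-time stability (FxTS) [2] strengthen asymptotic stability (AS), and several results suggest that the differences can be removed by a transformation. AS and exponential stability (ES) are related by changes of coordinates [3], and ES vector fields can be scaled into faster ones [4]. Garg [5] proves FxTS of a scaled field under conditions on the symmetric part of its Jacobian. That paper advances the hypothesis that all these notions are equivalent, and names control systems as the next step.

Scaling alone cannot settle the matter. The trajectories of a continuous FTS field have finite length, while those of the AS system $\dot\rho=-\rho^3$, $\dot\theta=1$ do not. Moreover, a control system can rarely produce a scaled version of its closed-loop field. The natural question for control is therefore the following. *If a controllable system can be made AS by continuous time-invariant feedback, can it be made FTS or FxTS by feedback of the same kind?*

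Positive answers are known for linear systems and under homogeneity or triangularity assumptions [2], [6]–[9]. The closest general result is Coron's theorem [10]. It gives finite-time stabilization in dimension at least four under continuous reachability and a Lie rank condition, but its feedback depends on time. On the negative side, the conditions of Brockett and Coron and their extensions [11]–[13] are already necessary for AS, so they cannot separate the rates. The results of [14], [15] restrict the homogeneity or the gain of a stabilizer.

This paper makes three contributions.

1. For every small-time locally controllable system, asymptotic and finite-time stabilizability by continuous time-invariant dynamic feedback are equivalent (Theorem 1).
2. The equivalence fails for FxTS, and even for ES, because of a topological limit on the speed of time-invariant feedback (Theorem 2).
3. For systems that can be made ES by smooth feedback, an open-loop condition is necessary and sufficient for FTS with a continuous settling time (Theorem 3).

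To our knowledge, all three results are new. Section II fixes the definitions, Sections III–V prove the three theorems in turn, and Section VI concludes.

## II. Mathematical Preliminaries

*Notations*: $\|\cdot\|$ is the Euclidean norm and $a_+=\max\{a,0\}$. The function $\chi$ equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and is affine in between.

Consider the control system
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where $f$ is $C^1$ and $f(0,0)=0$. A *feedback of order* $d\ge0$ is a controller
$$u=k(x,\eta),\qquad \dot\eta=g(x,\eta),\qquad \eta\in\mathbb R^d,\tag{2}$$
where $k$ and $g$ are continuous on a neighborhood of the origin and vanish at the origin. As in [1], [5], closed-loop solutions are required to be unique in forward time, so they depend continuously on the initial state. Stability always refers to the full state $z=(x,\eta)$.

**Definition 1.** An AS origin is called

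1. *FTS* if every solution starting in the domain of attraction reaches it at a finite time $\mathcal T(z(0))$;
2. *locally FxTS* if, in addition, $\mathcal T$ is bounded near the origin;
3. *small-time stable* [8] if, in addition, $\mathcal T(z)\to0$ as $z\to0$.

The third property is equivalent to FTS with a continuous settling time [1]. FxTS in the global sense of [2], [5] implies the second.

**Definition 2.** System (1) is *small-time locally controllable* (STLC) if, for every $\epsilon>0$, all states in some neighborhood of the origin can be steered to the origin at time $\epsilon$ by measurable controls with $\|u\|\le\epsilon$.

The origin is *continuously reachable in small time* [10] if, for every $T>0$, there is a continuous map $\xi\mapsto U(\xi)\in L^1(0,T)$, defined near the origin, such that $U(\xi)$ steers $\xi$ to the origin at time $T$ and $\|U(\xi)\|_\infty\to0$ as $\xi\to0$.

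Continuous reachability implies STLC. It follows from the Hermes and Sussmann bracket conditions [16, Ch. 11]. We use two classical facts.

**Lemma 1** ([17], [18, §52]). *Let the origin be AS for a continuous field $F$, with domain of attraction $\mathcal D$. Then there is a smooth, proper, positive definite $V:\mathcal D\to[0,\infty)$ with $\nabla V\cdot F<0$ away from the origin. Moreover, $\deg(F,\Omega,0)=\pm1$ for every open neighborhood $\Omega$ of the origin with compact closure in $\mathcal D$.*

## III. New Results on Finite-time Stabilization

**Theorem 1.** *Let (1) be STLC. Suppose that a feedback of order $d$ makes the origin AS with domain of attraction $\mathcal D$. Then a feedback of order $d+1$ makes the origin FTS with domain of attraction $\mathcal D\times\mathbb R$. In particular, global asymptotic stabilizability implies global finite-time stabilizability.*

The proof uses short loops through the origin along which the linearization is controllable, as in Coron's return method [16]. The first lemma is a variant of Grasse's theorem on normal self-reachability [19]. We include a proof in the form needed here.

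**Lemma 2.** *Let (1) be STLC. For every small $\epsilon>0$ there is a smooth control $\bar u$, with compact support in $(0,\epsilon)$ and $\|\bar u\|<\epsilon$, that steers the origin to itself along a trajectory whose linearization is controllable on $[0,\epsilon]$.*

*Proof.* Let $\mathcal U_\epsilon$ be the set of smooth controls with this support and bound. For $u\in\mathcal U_\epsilon$, let $x_u$ be the trajectory from the origin. Let $E_t(u)$ be the subspace that the linearization along $x_u$ can reach from zero at time $t$. Its dimension is nondecreasing in $t$. Since $\dot x_u$ solves the linearized equation with input $\dot u$,
$$f(x_u(t),u(t))\in E_t(u).\tag{3}$$
The largest dimension of these spaces is nondecreasing in $\epsilon$, so it equals a constant $\nu$ for all small $\epsilon$. Fix such an $\epsilon$.

Choose $t_0<\epsilon/3$ so small that every $x_u(t_0)$, $u\in\mathcal U_{t_0}$, can be steered to the origin at time $t_1=t_0+\epsilon/3$ by a control bounded by $\epsilon/3$. Take $u_0\in\mathcal U_{t_0}$ with $\dim E_{t_0}(u_0)=\nu$, and let $u^*$ be its return control. Take smooth variations $v_1,\dots,v_\nu$, compactly supported in $(0,t_0)$, whose effects span $E_{t_0}(u_0)$. Let $P(s)$ be the state reached at time $t_1$ by applying $u_0+\sum s_iv_i$ and then $u^*$. Then $P(0)=0$, and $P$ is a $C^1$ embedding of a small closed ball $Q\subset\mathbb R^\nu$. Put $M=P(\operatorname{int}Q)$.

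If $u^*$ is replaced by smooth controls of norm less than $\epsilon$ that converge to it almost everywhere, the resulting maps converge to $P$ in $C^1(Q)$. Given $\|c\|<\epsilon$, choose these controls to vanish near $t_0$ and to equal $c$ near $t_1$. The concatenations then extend to elements of $\mathcal U_\epsilon$. By (3) and the maximality of $\nu$, the vectors $\partial_1P(s),\dots,\partial_\nu P(s),f(P(s),c)$ are limits of dependent families, and so are dependent.

Thus every field $f(\cdot,c)$ with $\|c\|<\epsilon$ is tangent to $M$. By uniqueness of solutions, a trajectory that reaches the origin in a sufficiently short time with such controls lies in $M$. STLC now forces $\nu=n$.

Finally, approximate $u^*$ by a smooth control with compact support in $(t_0,t_1)$. The perturbed map still has a zero in $Q$, by degree theory. The corresponding control, extended by zero, is $\bar u$. Its linearization is already controllable on $[0,t_0]$. ∎

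Next, we turn such a loop into a feedback that agrees with a given one outside a small region.

**Lemma 3.** *Let (1) be STLC. Let $k$ be continuous on an open set $\mathcal D\ni0$, locally Lipschitz away from the origin, with $k(0)=0$. For every small $T>0$ there is a continuous $k_T:[0,T]\times\mathcal D\to\mathbb R^m$ such that:*

*(a) $k_T(t,x)=k(x)$ if $t\in\{0,T\}$ or $\|x\|\ge T$, and $\sup\|k_T-k\|\to0$ as $T\to0$;*

*(b) solutions of $\dot x=f(x,k_T(t,x))$ are unique in forward time;*

*(c) every solution with $x(0)$ sufficiently close to the origin has $x(T)=0$.*

*Proof.* Take $\bar u$ from Lemma 2 with $\epsilon=T$. Let $\Psi(t)$ and $B(t)$ be the fundamental and input matrices of its linearization. By controllability, there are distinct times $t_i\in(0,T)$ and unit vectors $e_i\in\mathbb R^m$ such that $b_i=\Psi(t_i)^{-1}B(t_i)e_i$, $i=1,\dots,n$, is a basis. Let $\beta_i\ge0$ be smooth functions of integral one, supported in short disjoint intervals around the $t_i$. Put $m_i(t)=\int_t^T\beta_i$.

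For $\|s\|\le\rho$, let $X(t,s)$ be the trajectory with control $\bar u+\sum s_i\beta_ie_i$ and *terminal* value $X(T,s)=0$. Variation of constants gives
$$\partial_{s_i}X(t,s)=-m_i(t)\Psi(t)\,b_i(t,s),$$
where $b_i(t,s)$ is uniformly as close to $b_i$ as we wish, provided the intervals are short and then $\rho$ is small. Integrating along segments in $s$, we obtain a constant $C$ with
$$m_i(t)|s_i-s_i'|\le C\|X(t,s)-X(t,s')\|.\tag{4}$$
Where $m_i(t)>0$, define the locally Lipschitz function
$$S_i(t,x)=\min\Big\{\rho,\ \min_{\|s\|\le\rho}\Big(s_i+\frac{C\|x-X(t,s)\|}{m_i(t)}\Big)\Big\},$$
and put $S_i=0$ elsewhere. Then $|S_i|\le\rho$, and (4) gives $S_i(t,X(t,s))=s_i$ where $m_i(t)>0$. The feedback
$$\tilde u(t,x)=\bar u(t)+\sum_i\beta_i(t)S_i(t,x)e_i$$
is continuous, vanishes for $t$ near $0$ and $T$, and is bounded by $2T$ if $\rho$ is small. For each $t<T$, it is locally Lipschitz on some time interval $[t,t+\tau]$. Every $X(\cdot,s)$ is a solution under $\tilde u$.

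For $0<t<T$, set
$$k_T=\lambda\tilde u+(1-\lambda)k,\qquad \lambda=\chi\Big(\frac{\|x\|}{\min\{t,T-t\}}\Big),$$
and set $k_T=k$ at $t=0,T$. This function is continuous because $k(0)=0$, and it satisfies (a). Take $T$ so small that $\|f\|\le1/2$ for $\|x\|\le T$ and all the control values above.

Forward uniqueness is clear except at $(t,x)=(0,0)$. A solution from that point satisfies $\|x(t)\|\le t/2$. It therefore has $\lambda=1$ and $u=0$ initially, and stays at zero for a while. This proves (b).

For (c), put $\tau=2\|x(0)\|$, so that $\|x(\tau)\|\le\tau$. For all small $t$, the image of $X(t,\cdot)$ contains a fixed ball around the origin. Hence $x(\tau)=X(\tau,s)$ for some $s$ if $x(0)$ is small. The speed bound gives $\|X(t,s)\|\le\min\{t,T-t\}$ for $t\ge\tau$. Thus $\lambda=1$ along this curve, and $x(T)=X(T,s)=0$. ∎

We now run these feedbacks one after another, using the additional state as a clock. The clock stops before each stage until the original stabilizer has made $x$ small enough for that stage.

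*Proof of Theorem 1.* The plant extended by $\dot\eta=v$ is STLC, so we may assume $d=0$. Let $V$ be given by Lemma 1. By approximation, we may assume that $k$ is smooth away from the origin, continuous at the origin, and still satisfies $\nabla V\cdot f(x,k(x))<0$ for $x\ne0$.

*The controller.* For $j\ge j_0$, with $j_0$ large, put
$$T_j=2^{-j},\quad J_j=[2T_j,3T_j],\quad \gamma_j=\tfrac72T_j,\quad c_j=2\max_{\|x\|\le T_j}V(x).$$
The point $\gamma_j$ lies between $J_j$ and $J_{j-1}$. Choose $r_j\in(0,c_j]$ such that $k_{T_j}$ steers $\{V\le2r_j\}$ to the origin. Define $h:(0,\infty)\to(0,\infty)$ by $h=c_j$ on $J_j$ and $h(\gamma_j)=r_j$, with $h$ affine in between and constant above $\gamma_{j_0}$. Put $H(\sigma)=2\sup_{(0,\sigma]}h$ and $H(0)=0$.

The new state is $y\in\mathbb R$. With $\sigma=\sqrt{y_+}$, define
$$u=\begin{cases}k_{T_j}(3T_j-\sigma,x),&\sigma\in J_j,\\ k(x),&\text{otherwise},\end{cases}$$
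$$\dot y=-2\sigma\,\chi\Big(\frac{V(x)}{h(\sigma)}\Big)+2\sqrt{(-y)_+}+\big(V(x)-H(\sigma)\big)_+,$$
where the first term is zero for $y\le0$. By Lemma 3(a), this feedback is continuous on $\mathcal D\times\mathbb R$ and vanishes at the origin. For $y>0$,
$$V\le h(\sigma)\ \Rightarrow\ \dot\sigma=-1,\qquad V\ge2h(\sigma)\ \Rightarrow\ \dot\sigma\ge0.\tag{5}$$
Outside the sets $\mathcal R_j=\{\sigma\in J_j,\ V\le c_j\}$ we have $u=k(x)$.

*Stability and well-posedness.* The field points strictly inward on every face of
$$\mathcal N_j=\{V\le c_j,\ |y|\le4T_j^2\}.$$
These sets are therefore forward invariant. They form a neighborhood basis, so the origin is stable. All solutions are forward complete, because $V\le\max\{V(x(0)),c_{j_0}\}$ and $|\dot y|\le2\sqrt{|y|}+V$.

Near a point with $\sigma\in J_j$ and $V<c_j$ we have $\dot\sigma=-1$, so forward uniqueness follows from Lemma 3(b) and uniqueness under $k$. Near any other nonzero point we have $u=k(x)$, which determines $x(\cdot)$. The scalar equation for $y$ is one-sided Lipschitz there.

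*Convergence.* Suppose that $y(t)\le0$ for all $t$. Then $\dot y=2\sqrt{-y}+V$, so $y$ reaches zero in finite time and stays there. This forces $x=0$ as well.

Otherwise, $\sigma(t_0)>\gamma_j$ for some $t_0$ and $j$. We claim that $\sigma$ later reaches $3T_j$. If it does not, the solution can meet only the finitely many sets $\mathcal R_i$ with $i<j$. By (5), a visit to $\mathcal R_i$ ends within time $T_i$ in the interior of $\mathcal N_i$, and is never repeated. Hence $u=k(x)$ eventually, and $V\to0$. Since $h$ has a positive lower bound on $[3T_j,\infty)$, we eventually have $\dot\sigma=-1$, a contradiction.

Let $t_2$ be the first time after $t_0$ with $\sigma=3T_j$, and let $t_1$ be the last earlier time with $\sigma=\gamma_j$. By (5), $V(x(t_1))\le2r_j$. Since $u=k(x)$ on $[t_1,t_2]$, also $V(x(t_2))\le2r_j$. The solution now crosses $\mathcal R_j$ with $\dot\sigma=-1$ and leaves it with $x=0$. By induction, it crosses all later gaps and stages with $\dot\sigma=-1$, entering and leaving each stage with $x=0$. It thus enters every $\mathcal N_i$ before time $t_2+3T_j$, and is at the origin at that time. ∎

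**Remark 1.** The additional state cannot be dropped in general. Consider
$$\dot x=(\|x\|^2-u^2)\big((u,u^3)^T-x\big),\qquad x\in\mathbb R^2,\ u\in\mathbb R.$$
The feedback $u=0$ gives global AS. The vectors $f(0,\pm\epsilon)$ and $f(0,\pm\epsilon/2)$ contain the origin in the interior of their convex hull, so the system is STLC by the classical first-order test.

Let $k$ be any stabilizing feedback of order zero. Small punctured discs are connected and contain no equilibrium, so one of $k>\|x\|$, $k<-\|x\|$, $|k|<\|x\|$ holds throughout such a disc. In the first two cases $\dot x_1$ has a fixed strict sign, contradicting AS. In the third case $\|\dot x\|\le C\|x\|^3$, so no nonzero solution reaches the origin. For the advantage of added integrators in asymptotic stabilization, see [20].

## IV. An Obstruction to Fixed-time Stabilization

Theorem 1 gives no bound on the time spent waiting for the first successful stage. We now show that no other construction can always provide one. The tool combines Krasnosel'skii's homotopy along trajectories [18] with the Leray–Schauder continuation argument [21].

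Let the origin be AS for a continuous field $F$ with semiflow $\phi_t$, and let $\Omega$ be as in Lemma 1. Define the mean velocity
$$D(T,z)=\int_0^1F(\phi_{sT}(z))\,ds.$$
It equals $F(z)$ for $T=0$ and $(\phi_T(z)-z)/T$ for $T>0$. Given $T^*>0$ and a unit vector $e$, put
$$Z=\{(T,z)\in[0,T^*]\times\partial\Omega:\ D(T,z)=-\lambda e\text{ for some }\lambda>0\}.$$

**Lemma 4.** *Let $Z_0$ be relatively open and closed in $Z$, and suppose it contains every point of $Z$ with $T=0$. Then $Z_0$ contains a point with $T=T^*$.*

*Proof.* No equilibrium or periodic orbit meets $\partial\Omega$. Hence $D\ne0$ on $[0,T^*]\times\partial\Omega$, and $Z$ is compact. If the conclusion fails, the closed sets
$$Z_0\cup(\{0\}\times\partial\Omega),\qquad (Z\setminus Z_0)\cup(\{T^*\}\times\partial\Omega)$$
are disjoint. Take a continuous $\alpha$ with values in $[0,1]$ that equals $1$ on the first set and $0$ on the second. The map $\alpha D+(1-\alpha)e$ can vanish only at a point of $Z$ with $0<\alpha<1$, and there is no such point. It is therefore a nonvanishing homotopy on $\partial\Omega$ from $F$ to a constant. This contradicts Lemma 1. ∎

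At $T=0$, the lemma says that every direction occurs as a velocity, as in Brockett's condition. It further requires this velocity to continue through longer and longer trajectories with displacement in the same direction. The following system makes that continuation slow:
$$\dot x_1=x_2,\qquad\dot x_2=u,\qquad\dot x_3=x_2^2(x_2+x_3)-x_3^N.\tag{6}$$

**Theorem 2.** *Let $N\ge5$ be odd.*

*(i) The origin of (6) is continuously reachable in small time. All states in $\mathbb R^3$ can be steered to it within a common time. The feedback $u=-x_1-x_2$ makes it globally AS.*

*(ii) Take any feedback, of any order, that makes the origin AS, and any neighborhood $\mathcal N$ of the origin. For every sufficiently small $r>0$, some solution starting in $\mathcal N$ satisfies*
$$r/2\le x_3(t)\le2r\qquad\text{for }0\le t\le T_r:=2^{-N-10}r^{4-N}.$$
*Consequently, $\sup_{z(0)\in\mathcal N}\|x(t)\|\ge c_Nt^{-1/(N-4)}$ for large $t$, with $c_N>0$. No feedback makes the origin ES or locally FxTS.*

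*Proof.* (i) On $[0,T/2]$, steer $(x_1,x_2)$ to zero by a control that depends linearly on the initial state. Then apply $u=\lambda\dot\beta$, where $\beta$ is smooth, compactly supported in $(T/2,T)$, and satisfies $\int\beta=0$ and $\int\beta^3\ne0$. This returns $(x_1,x_2)$ to zero. The value of $x_3(T/2)$ that leads to $x_3(T)=0$ is an analytic function of $\lambda$, of the form
$$-\lambda^3\int\beta^3+O(\lambda^5).$$
It has a continuous local inverse, which proves continuous reachability.

From an arbitrary state, steer $(x_1,x_2)$ to zero in unit time. The term $-x_3^N$ prevents escape. Then $\dot x_3=-x_3^N$ brings the state into any given neighborhood of the origin within a uniform time, and the local control finishes the task. Finally, under $u=-x_1-x_2$, the system is a cascade of a stable linear system and the input-to-state stable $x_3$-equation.

(ii) Let $V$ be a Lyapunov function of the closed loop, as in Lemma 1. Choose $c>0$ such that $\{V\le c\}\subset\mathcal N$ and $|u|\le1$ on this set. There is $\mu>0$ with
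$$\|D(T,z)\|\ge\frac{\mu}{1+T}\qquad\text{whenever }V(z)=c.\tag{7}$$
For bounded $T$ this follows from compactness, and for large $T$ from $V(\phi_T(z))\le c/2$.

Take $r<1$ so small that $(2r)^N(1+T_r)<\mu$. We apply Lemma 4 with $T^*=T_r$, with $e$ the unit vector of the $x_3$-axis, and with
$$\Omega=\{V<c,\ |x_3|<r\}.$$
Let $Z_0$ consist of the points $(T,z)\in Z$ whose solution satisfies
$$x_3(0)=r,\qquad |x_2|\le r/4\quad\text{and}\quad r/2\le x_3\le2r\quad\text{on }[0,T].\tag{8}$$
This set is closed.

Suppose $(0,z)\in Z$. Then $x_2=\dot x_1=0$ and $-x_3^N=\dot x_3<0$. Hence $0<x_3\le r$ and $\|D\|\le r^N$. By (7), $V(z)<c$, so $x_3=r$. Thus $(0,z)\in Z_0$, and the inequalities in (8) are strict.

Now let $(T,z)\in Z_0$ with $T>0$, and put $G=x_2^2(x_2+x_3)$. By (8), $G\ge rx_2^2/4\ge0$. Since $x_3(T)<x_3(0)$,
$$\int_0^TG\,dt\le\int_0^Tx_3^N\,dt\le(2r)^NT_r=\frac{r^4}{1024}.\tag{9}$$
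In particular $|x_3-r|\le r^4/1024$, so the bounds on $x_3$ in (8) are strict. Since $x_1(T)=x_1(0)$, the function $x_2$ vanishes somewhere in $[0,T]$. If $|x_2|$ also reached $r/4$, then $|\dot x_2|\le1$ would give
$$\int_0^TG\,dt\ge\frac r4\int_0^Tx_2^2|\dot x_2|\,dt\ge\frac13\Big(\frac r4\Big)^4=\frac{r^4}{768},$$
contradicting (9). So the bound on $x_2$ is strict as well. Also, $\dot x_3\ge-(2r)^N$ gives $\|D\|\le(2r)^N$, so $V(z)<c$ by (7).

At every point of $Z_0$, therefore, the inequalities in (8) are strict and all nearby points of $\partial\Omega$ have $x_3=r$. Hence $Z_0$ is open in $Z$. Lemma 4 gives the required solution. Solving $T_r=t$ for $r$ gives the lower bound on the decay. ∎

**Remark 2.** By Theorem 1, system (6) is made globally FTS by a feedback of order one. By Theorem 2, every finite-time stabilizer of (6) has a settling time that is unbounded near the origin. Individual vector fields with this behavior appear in [1]. Here it is forced on every design. In particular, no finite-time stabilizer of (6) has a continuous Lyapunov function with $\dot V\le-\varphi(V)$ and $\int_0^1dv/\varphi(v)<\infty$, the type of certificate used in [1], [2], [5].

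## V. Fixed-time Analysis for Exponentially Stabilizable Systems

A $C^1$ feedback can make the origin locally ES exactly when the linearization of (1) is stabilizable. In that case the obstruction disappears, even if the linearization is not controllable.

**Theorem 3.** *Suppose that the linearization of (1) at the origin is stabilizable. Then some feedback makes the origin small-time stable if and only if the origin is continuously reachable in small time. In that case a feedback of order $n+2$ does so, and in particular makes the origin locally FxTS.*

Necessity is immediate: take $U(\xi)(t)=k(\phi_t(\xi,0))$. For the rest of this section, assume continuous reachability.

A preliminary linear feedback and a linear change of coordinates preserve this assumption. After making them, we have
$$\partial_xf+\partial_xf^T\preceq-2\mu I\tag{10}$$
on a convex neighborhood of $(0,0)$, for some $\mu\in(0,1]$. This is a local form of the Jacobian condition in [5]. It implies that two nearby trajectories with the same small control approach each other at rate $\mu$.

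Add a memory $\dot\xi=-\xi+v$, with $\xi\in\mathbb R^n$, and write $p=(x,\xi)$. With zero input $(u,v)$, the norm $\|p\|$ decreases near the origin. The next lemma joins the zero input to a strongly contracting one through inputs that all make progress.

**Lemma 5.** *Let $\epsilon>0$ be small, let $R>0$ be sufficiently small in terms of $\epsilon$, and let $0<R'<R$. There are $\delta>0$ and a Lipschitz input $(u,v)=\kappa(a,t,p)$, for $a\in[0,1]$ and $t\in[0,\epsilon]$, with the following properties. It is bounded by $\epsilon$, and vanishes if $a=0$, if $t\in\{0,\epsilon\}$, or if $\|p\|\ge\epsilon$. For $\|p\|\le R$, its time-$\epsilon$ maps $\Phi_a$ satisfy*
$$\|\Phi_a(p)\|\le\max\{\|p\|-\delta,R'\},\qquad\|\Phi_1(p)\|\le R'.\tag{11}$$

*Proof.* Put $\theta=\epsilon/3$ and take $U$ from Definition 2 for time $\theta$. Mollification and a partition of unity give Lipschitz functions $U_K(\xi,t)$ that converge to $U(\xi)$ in $L^1$ as $K\to\infty$, uniformly for $\|\xi\|\le R$. We may take them to be bounded by $\sup_{\|\xi\|\le R}\|U(\xi)\|_\infty$, and to vanish when $\xi=0$ or $t\in\{0,\theta\}$.

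Let $\beta(t)=\min\{1,K\operatorname{dist}(t,\theta\mathbb Z)\}$, and let $\operatorname{sat}$ be the projection onto the unit ball. Put $a_i=\min\{1,(3a-i+1)_+\}$ for $i=1,2,3$, so that $a_1,a_2,a_3$ rise from $0$ to $1$ in turn. Define
$$(u,v)=\begin{cases}\big(0,\ a_2\epsilon\beta\operatorname{sat}(K(x-\xi))\big),&0\le t\le\theta,\\ \big(U_K(a_3e^{t-\theta}\xi,\,t-\theta),\ 0\big),&\theta\le t\le2\theta,\\ \big(0,\ -a_1\epsilon\beta\operatorname{sat}(K\xi)\big),&2\theta\le t\le3\theta.\end{cases}$$
Solutions starting in $\|p\|\le R$ keep $\|\xi\|\le R$. For small $R$, the input is bounded by $\epsilon$, and these solutions remain in $\|p\|<\epsilon/2$ and in the region of (10). Multiplying the input by $\chi(2\|p\|/\epsilon)$ gives $\kappa$ without changing them.

If $a_2=1$, then during the first phase $\frac d{dt}\|x-\xi\|\le CR-\epsilon\beta$ whenever $\|x-\xi\|\ge1/K$. For small $R$, this gives $x(\theta)-\xi(\theta)=O(1/K)$. In the same way, $a_1=1$ gives $\xi(\epsilon)=O(1/K)$.

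During the second phase, $e^{t-\theta}\xi=\xi(\theta)$. The control applied would steer $a_3\xi(\theta)$ to within $o(1)$ of the origin as $K\to\infty$. By (10),
$$\|x(2\theta)\|\le\|x(\theta)-a_3\xi(\theta)\|+o(1).$$
With $q=e^{-\mu\theta}$, we obtain uniformly for $a\ge1/3$ that
$$\|\Phi_a(p)\|\le q(1-a_3)\|p\|+o(1).$$
This also holds for $a\le1/3$, where both $x$ and $\xi$ decay at rate at least $\mu$. Put $\delta=(1-q)R'/2$ and choose $K$ so that the error is at most $\delta$. Then (11) follows. ∎

It remains to apply these inputs without an external clock. We use two more states. The state $y$ selects a stage, and the state $w$ stores the parameter $a$ while that stage runs.

*Proof of Theorem 3.*

*Step 1: levels and cells.* For large integers $b$, put $\epsilon_b=2^{-b}$. Choose radii $R_b<\epsilon_b$, strictly decreasing and admissible in Lemma 5. Apply that lemma with $(\epsilon,R,R')=(\epsilon_b,R_b,R_{b+2})$ to obtain $\kappa_b$ and $\delta_b$. Reduce $\delta_b$ so that $R_{b+2}+\delta_b\le R_{b+1}$.

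Refine $(R_b)$ to a strictly decreasing sequence $(r_j)$. Say that $j$ belongs to *block* $b$ if $R_{b+1}<r_j\le R_b$. Below, $b$ always denotes the block of $j$. By taking fine steps and starting from a large index, we arrange that
$$r_j\ge2^{-j},\qquad r_j-r_{j+2}\le\delta_b.$$
Note that $r_{j+2}\ge R_{b+2}$ and $2^{-j}<\epsilon_b$. Put $r_j'=(r_j+r_{j+1})/2$.

Again let $\sigma=\sqrt{y_+}$. *Cell* $j$ is the region $2^{-j-1}<\sigma\le2^{-j}$. On it we use the coordinate $s\in[0,8)$ given by $\sigma=2^{-j}-\ell_js$, where $\ell_j=2^{-j-4}$. For numbers $\omega_j>0$ fixed below, its *box* is
$$\mathcal B_j=\{4\le s\le5,\ |w-3\omega_j|\le\omega_j,\ \|p\|\le\epsilon_b\}.$$

*Step 2: the controller.* Choose the following Lipschitz functions on cell $j$.

- Let $\vartheta_j(p)\in[0,1]$ equal $0$ for $\|p\|\le r_{j+1}$ and $1$ for $\|p\|\ge r_j'$. Put $\vartheta=\vartheta_j$ for $s\le7$, and interpolate affinely in $s$ to $\vartheta_{j+1}$ at $s=8$.
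- Let $\psi\in[0,1]$ equal $1$ on $\mathcal B_j$. Let it vanish unless $3<s<6$, $|w-3\omega_j|<2\omega_j$ and $\|p\|<2\epsilon_b$.
- Let $L(p,s)\in[0,\sqrt{3\omega_j}]$ equal $\sqrt{3\omega_j}$ when $2\le s\le4$ and $R_{b+2}+\delta_b\le\|p\|\le r_j'$. Let it vanish unless $1<s<6$ and $R_{b+2}<\|p\|<r_j$.

On cell $j$, define
$$\dot y=-2\sigma\psi\,\ell_j/\epsilon_b+(1-\psi)\big(\vartheta\|p\|-2(1-\vartheta)\sigma\big),$$
$$\dot w=(1-\psi)\big(L-\operatorname{sgn}(w)\sqrt{|w|}\big).$$
For $y\le0$, put $\psi=L=0$ and $\dot y=2\sqrt{-y}+\|p\|$. The input is zero outside the boxes. In $\mathcal B_j$ it is
$$(u,v)=\kappa_b\big(a,\epsilon_b(s-4),p\big),\qquad a=\chi\big(2|w/\omega_j-3|\big).$$

Let $M_j\ge1/\epsilon_b$ bound $|\dot s|$ in cell $j$, for $\|p\|\le1$ and all values of $\psi$. This bound is independent of $\omega_j$. When $\psi=0$ and $0\le w\le12\omega_j$, the value $L=0$ brings $w$ to zero in time at most $2\sqrt{12\omega_j}$. The value $L=\sqrt{3\omega_j}$ brings it into the band $|w-3\omega_j|\le\omega_j/2$ in time $O(\sqrt{\omega_j})$. Choose $\omega_j\to0$ so that both times are less than $1/M_j$. Thus **either adjustment of $w$ is complete before $s$ can change by one.**

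The feedback is continuous near the origin and vanishes there, since $\epsilon_b,\omega_j\to0$. Away from $\{p=0,y=0\}$, its only non-Lipschitz terms are the two square roots, each decreasing in its own variable. The closed loop is therefore locally one-sided Lipschitz there. From a state with $p=0$, $y=0$, $w\ne0$, the variables $p$ and $y$ stay at zero while $w$ decays. So solutions are forward unique away from the origin.

Call a time *free* unless the state is in a box with $4<s<5$. At free times the input is zero. At all other times $\psi=1$. Call the solution *ready in cell* $j$ at a free time if it lies in that cell, $\|p\|\le r_j$, and
$$w=0\qquad\text{or}\qquad\big(1\le s\le6\ \text{ and }\ 0\le w\le12\omega_j\big).$$

*Step 3: ready solutions converge quickly.* The field is locally Lipschitz near $\mathcal B_j$, and in that box $\dot w=0$ and $\dot s=1/\epsilon_b$. A solution with $\|p\|\le R_b$ can therefore begin a visit only at $s=4$. The visit lasts for time $\epsilon_b$ and replaces $p$ by some $\Phi_a(p)$. A free interval of length $\epsilon_b$ replaces $p$ by $\Phi_0(p)$.

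Start at a free time with $\|p\|=\rho\le R_b$. As long as only boxes of block $b$ are met, (11) gives $\|p\|\le\max\{\rho,R_{b+2}\}$ at all free times. It also gives, within time $2\epsilon_b$, a free time from which on
$$\|p\|\le\max\{\rho-\delta_b,R_{b+2}\}\quad\text{at all free times}.\tag{12}$$
We deduce three facts.

(A) *A solution that is ready in cell $j$ enters cell $j+1$ within time $12\epsilon_b$, with $w=0$ and $\|p\|\le r'_{j+1}$.*

Until that entry, $\|p\|\le r_j$ at free times and $0\le w\le12\omega_j$. The solution has $w=0$ whenever it leaves cell $j$, since $L=\psi=0$ for $s\in[0,1]\cup[6,8)$. It cannot move back past $s=7$ in cell $j-1$, where $\vartheta=0$. By (12), within time $2\epsilon_b$ we have $\|p\|\le r_{j+2}$, and hence $\vartheta=0$, at all later free times. From then on $\dot\sigma\le-\ell_j/\epsilon_b$, and the remaining distance is at most $10\ell_j$. At the first entry into cell $j+1$ we must have $\|p\|\le r'_{j+1}$, since otherwise $\dot y>0$ there.

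(B) *If it enters cell $j$ with $s=0$, $w=0$ and $\|p\|\le r_j'$, then it enters cell $j+1$ with $\|p\|\le R_{b+2}+\delta_b$.*

Consider the first time at which $s=4$. If the bound already holds, it persists at free times. Otherwise, $L=\sqrt{3\omega_j}$ has held since the last time at which $s=2$. While crossing $[2,3]$, the variable $w$ entered the band $|w-3\omega_j|\le\omega_j/2$, and it has stayed there. The box is therefore crossed with $a=1$, and (11) applies.

(C) *If it enters cell $j$ with $w=0$ and $\|p\|\le R_{b+2}$, it crosses the cell with $\dot\sigma=-1$.*

Indeed, $L$, $w$, $\psi$ and $\vartheta$ all remain zero.

Now follow a ready solution through block $b$, stopping if it reaches the next block. By (A), its first two cells take time at most $24\epsilon_b$. By (B) and (12), after a further $2\epsilon_b$ it has $\|p\|\le R_{b+2}$ at free times. The passage then in progress takes at most $12\epsilon_b$. By (C), all remaining cells of the block take at most $\epsilon_b$ in total.

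Each block thus takes less than $40\epsilon_b$. The entry states of successive cells tend to the origin. Summing over blocks, a solution that is ready in block $b$ reaches the origin within time $80\epsilon_b$.

*Step 4: every small solution soon becomes ready or reaches the origin.* Here $o(1)$ refers to the initial state tending to the origin. The field is bounded near the origin, so the state remains $o(1)$ during any phase of duration $o(1)$.

We first show that, within time $o(1)$, the solution is ready or has $w=0$. If $w<0$, then $\dot w\ge\sqrt{-w}$. If $w>0$, then $\dot w\le-\sqrt w/2$ outside the sets
$$\mathcal A_j=\{1\le s\le6,\ 0<w\le12\omega_j\}.$$
So we need only consider a solution that has reached $\mathcal A_j$, with $j$ large. It stays in cell $j$ as long as $w>0$. If $L>0$ at a free time, it is ready. Until it is ready or $w=0$, we therefore have $\dot w=-(1-\psi)\sqrt w$, which gives
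$$\int(1-\psi)\,dt\le2\sqrt{12\omega_j}<1/M_j\le\epsilon_b.$$
Since $\dot s\ge\psi/\epsilon_b-(1-\psi)M_j$, we also have $\int\psi\,dt\le9\epsilon_b$. This phase thus lasts at most $10\epsilon_b=o(1)$.

Now let $w=0$. If $y\le0$, then within time $o(1)$ the solution reaches the origin or has $y>0$. While it is in a cell $j$ without being ready, we have $\|p\|>r_j\ge\sigma$. Then $w$ stays zero, $\|p\|$ decreases, and $\dot\sigma=\|p\|/(2\sigma)\ge1/2$. Let $i$ be the largest index with $r_i\ge\|p\|$ at the start of this phase. The solution is ready at the latest when it reaches cell $i$, which takes time at most $2^{1-i}=o(1)$.

By Steps 3 and 4, the time needed to reach the origin tends to zero with the initial state. This also prevents a solution from leaving the origin, as one sees by applying the estimate arbitrarily soon after departure. Since the field is bounded near the origin, Lyapunov stability follows. The origin is therefore small-time stable, with controller state $(\xi,y,w)\in\mathbb R^{n+2}$. ∎

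**Remark 3.** Theorem 3 covers every system with a stabilizable linearization that satisfies the Hermes or Sussmann condition. It also covers (6) with $N=1$, for which continuous reachability is proved as in Theorem 2(i), with $\int e^t\beta^3\,dt\ne0$. Thus replacing the damping $-x_3$ by $-x_3^5$ preserves controllability and finite-time stabilizability, but destroys local fixed-time stabilizability.

## VI. Conclusions

For STLC systems under continuous time-invariant dynamic feedback, the equivalence of convergence notions proposed in [5] holds between AS and FTS, at the cost of one controller state. It fails between AS and FxTS, because Brockett-type degree arguments constrain whole trajectories as well as velocities. When the linearization is stabilizable, continuous reachability is the exact condition for a continuous settling time.

Three questions are not settled here: a global version of Theorem 3, a characterization of fixed-time stabilizability when the linearization is not stabilizable, and whether the additional state in Theorem 1 is ever needed for control-affine systems.
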